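# A Subexponential In-Out Algorithm for Ranking-based Assortment Planning with Few Consumer Types and Polynomial-Precision Data

Claude

*Autonomous unpublished manuscript*

We study the exact solution of a retailer's assortment problem in which each of $m$ consumer types ranks some of $n$ products and buys the best ranked one on offer. The retailer pays a nonnegative fixed cost per product, as well as substitution and lost sale penalties. The *In-Out Algorithm* solves this problem in time $O(mn2^n)$, and one can also enumerate the assortments of at most $m$ products. We give a deterministic polynomial-space algorithm whose running time is the number of these assortments raised to the power $o(1)$, provided that the data have polynomial precision and $(\log n)^{1/6}\le m\le n$. The rankings are arbitrary. If also $m\le n/\log n$, the time is $(n/m)^{O(m/(\log m)^{1/4})}$. The algorithm uses, as a cited subroutine, the constraint satisfaction algorithm from the 2026 preprints refuting the Exponential Time Hypothesis. Without that subroutine, and for arbitrary real data, we reach about the square root of the enumeration bound when $m=o(n)$, using exponential space. We also show that the problem is W[1]-hard in $m$.

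Key words: Retailing, Assortment, Choice models, Exact algorithms

## 1. Introduction

In this paper, we ask how quickly a retailer can find an optimal assortment under the ranking-based consumer choice model (RBM) when nothing is assumed about the rankings. Our starting point is the paper *Heuristics for the Assortment Planning Problem under Ranking-based Consumer Choice Models*, hereafter HAP. Its *In-Out Algorithm* sorts products into an In set and an Out set and branches on the rest. It always returns an optimum, but its worst-case bound for $n$ products and $m$ types is $O(mn2^n)$, the same as for enumeration.

Since $m$ types buy at most $m$ different products, a sharper benchmark is the number of assortments of size at most $m$. For $m\le n$ this number is $2^{\Theta(H)}$, where $H=m\log(2n/m)$. When types are few, a bound of $2^{o(n)}$ can be much worse than this benchmark, so the appropriate goal is $2^{o(H)}$.

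We develop the *Seeded In-Out Algorithm*, which reaches this goal for data of polynomial precision whenever $(\log n)^{1/6}\le m\le n$. For instance, with $n=m^2$ products it replaces $2^{\Theta(m\log m)}$ by $2^{O(m(\log m)^{3/4})}$. For the same precision it runs in time $2^{o(n)}$ whenever $m=o(n\sqrt{\log n}/\log\log n)$. The main step reduces the problem to a small number of constraint satisfaction problems, each with little more than $H$ Boolean variables when $m\le n$. This is possible even though the rankings have up to $mn$ entries and every pair of types may interact.

Earlier work on the RBM has mostly taken other directions. Honhon et al. (2012) and Aouad et al. (2021) give efficient algorithms for structured families of rankings. Aouad et al. (2018) show that the general problem is NP-hard to approximate within a factor $n^{1-\epsilon}$. Bertsimas and Mišić (2019) and Khalid and Sturt (2025) develop integer programming and decomposition methods for general rankings. We know of no earlier worst-case bound of the form $2^{o(H)}$.

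The closest work is on satisfiability. Preprints by OpenAI (2026) and Claude (2026) give subexponential algorithms for 3-SAT. Koana et al. (2026) state an extension to constraints on many variables and combine it with container arguments for set cover and Hamiltonicity. We use that extension as our subroutine. Kundu et al. (2026) solve Max-SAT with $O(k)$ variables and $O(k)$ clauses of any length in time $2^{O(k\sqrt{\log\log k}/(\log k)^{1/4})}$, using a clause-shortening step that goes back to Schuler (2005). They also encode small solutions compactly for hitting set with sets of bounded size.

For $m=\Theta(n)$ we obtain the Max-SAT rate of Kundu et al., and we regard this case as an adaptation of their argument. Our main contribution is the range $m\le n/\log n$, where the direct encodings fall short. One variable per entry of a shortened ranking gives too many variables. One variable with many values per type gives a constraint for every pair of types. Molter (2026) notes, for the comparable problem of choosing a clique with one vertex from each of $k$ rows of length $k$, that the new algorithms give time $2^{o(k\log k)}$ when only $o(k\sqrt{\log k})$ pairs of rows are constrained, and are not known to do so in general. We avoid this obstacle by using the order within each ranking. After a small sample of the optimal assortment is declared In, an average type prefers only a few offered products to the whole sample. This is a simple instance of the sampling principle of Clarkson and Shor (1989).

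We define the model in §2. In §3 we give the enumeration benchmark, a hardness result and the cited subroutine. The algorithm and the main theorem are in §4. We treat arbitrary real data in §5 and conclude in §6.

## 2. Model

Logarithms are in base 2, and running times refer to a random access machine.

Let $\mathcal N=\{1,\dots,n\}$, with $n\ge2$, be the set of products. For $i=1,\dots,m$, type $i$ is a list $\boldsymbol\tau^i=(\tau^i_1,\dots,\tau^i_{t_i})$ of distinct products, and it makes up a proportion $\alpha_i$ of the customers. For $S\subseteq\mathcal N$, let $\rho_i(S)$ be the smallest $k$ with $\tau^i_k\in S$, or $t_i+1$ if there is none. Type $i$ buys its product of rank $\rho_i(S)$, and buys nothing if $\rho_i(S)=t_i+1$.

As in HAP, product $j$ has margin $\pi_j$, a purchase at rank $k$ incurs a penalty $f(k)$, a lost sale costs $p$, and each offered product costs $K\ge0$. Put $w_i(k)=\alpha_i[\pi_{\tau^i_k}+p-f(k)]$ for $k\le t_i$, and $w_i(t_i+1)=0$. The profit is $\Pi(S)=V(S)-p$, where

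$$V(S)=\sum_{i=1}^m w_i(\rho_i(S))-K|S|. \tag{1}$$

We maximize $V$. Our algorithms do not use the particular form of the numbers $w_i(k)$.

The data have *precision* $\beta\ge0$ if they are given in a unit of money in which $K$ and all $w_i(k)$ are integers of absolute value at most $2^\beta$. They have *polynomial precision* if $\beta=O(\log(mn))$. This holds, for example, when the proportions are frequencies in a sample of polynomial size and all margins and costs are polynomially bounded numbers of cents.

| Notation | Definition |
|---|---|
| $s$ | $\min\{m,n\}$ |
| $\ell$ | $\log(2n/s)$, which is at least 1 |
| $H$ | $m\ell$ |
| $B$ | $\beta+\log(mn)$ |

**Table 1** Size parameters

For reals $0<x\le y$ and an integer $0\le v\le y$, we use the standard estimate

$$\sum_{k\le x}\binom vk\le (ey/x)^x. \tag{2}$$

It holds because, with $\theta=x/y$, the left side multiplied by $\theta^x$ is at most $(1+\theta)^v\le e^x$.

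## 3. Optimization

We first record the enumeration benchmark.

**LEMMA 1.** *Some optimal assortment has at most $s$ products. If $m\le n$, the number of assortments with at most $m$ products lies between $\max\{2^{H/2},2^{H-m}\}$ and $2^{H+m}$.*

*Proof* Removing the products that nobody buys changes no purchase, and it does not lower (1) because $K\ge0$. At most $s$ products remain. For $m\le n$, the upper bound follows from (2). The number is also at least $2^m$ and at least $(n/m)^m=2^{H-m}$, hence at least their geometric mean $2^{H/2}$. Q.E.D.

The next result limits what an exact algorithm can be expected to achieve.

**PROPOSITION 1.** *Consider $\nu$ variables with values in $\{1,\dots,d\}$ and $\mu$ constraints. Each constraint involves at most three variables and is given by a nonempty list of allowed tuples. Satisfiability of this system reduces in polynomial time to an assortment problem with at most $\nu+7\mu$ types, with one product for each variable-value pair and one for each listed tuple. The types are equally likely, all margins are 1 or 2, $p=f(k)=0$, and $K=1/(2m)$.*

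*Proof* Each variable $x$ has a group of *value products* $z_{x,1},\dots,z_{x,d}$ of margin 2. Each constraint has a group of *tuple products* of margin 1. For each group, create a type that lists exactly that group, in any order.

For each constraint $C$ and each variable $x$ of $C$, create two *checking types*. Let $R_a$ be the list consisting of $z_{x,a}$ followed by the tuple products of $C$ that give $x$ the value $a$. The first checking type is the concatenation $R_1,\dots,R_d$, and the second is $R_d,\dots,R_1$.

Consider $m\Pi(S)$. A group $G$ of margin $\pi$, together with its own type, contributes $\pi-|S\cap G|/2$ if $S$ meets $G$, and zero otherwise. This is largest exactly when $|S\cap G|=1$. A checking type contributes at most 2, with equality exactly when it buys a value product. With $\chi$ checking types we therefore have

$$m\Pi(S)\le 3\nu/2+\mu/2+2\chi.$$

Suppose that $S$ has one product in each group, that $z_{x,a}\in S$, and that the offered tuple of $C$ gives $x$ the value $a'$. The first checking type of $(C,x)$ buys a value product if and only if $a\le a'$. The second does so if and only if $a\ge a'$. Hence the upper bound is attained if and only if the system is satisfiable. Q.E.D.

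Finding a $k$-clique is such a system with $k$ variables and $\binom k2$ constraints. The assortment problem is thus W[1]-hard in $m$ (see Downey and Fellows (1995)), and no bound $\phi(m)n^{O(1)}$ is possible unless FPT = W[1].

A 3-SAT formula with $M$ clauses gives $m,n=O(M)$, and we may enlarge $n$ by adding products that no type lists. A bound $2^{o(H)}$ that covers $m\le n=O(m)$ therefore solves 3-SAT in time $2^{o(M)}$. Likewise, a bound $2^{O(H^{1-\epsilon})}$ for $n=\Theta(m^\gamma)$, with fixed $\gamma>1$ and $0<\epsilon<1$, would solve it in time $2^{O(M^{1-\epsilon/2})}$. This would contradict the Satisfiability Hypothesis of Stearns and Hunt (1990).

Our goal thus requires a subexponential algorithm for satisfiability. We use the following result, which we do not reprove.

**THEOREM A** (Koana et al. (2026), Theorem 2.2, derived from OpenAI (2026) and Claude (2026))**.** *Consider a system of constraints on $N\ge2$ Boolean variables. Suppose that each constraint reads a specified set of at most $N^{9/10}$ variables and can be evaluated in time $N^{O(1)}$, and that the sizes of these sets sum to $O(N)$. Then satisfiability can be decided deterministically in time $2^{O(N/\sqrt{\log N})}$ and space $N^{O(1)}$.*

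We evaluate our constraints by random access to tables computed beforehand from the input. This convention matters only when $n$ is not bounded by a polynomial in $m$. Otherwise the tables themselves have size $N^{O(1)}$.

## 4. The Seeded In-Out Algorithm

The algorithm has two parts. Part I tries every *seed*, which is a short piece of information that determines an In set, an Out set and a window in each ranking. Part II searches the assortments that fit the seed, using Theorem A.

Throughout this section we assume $m\le n\sqrt{\log n}$ and $H\ge4$. If $H$ is below a sufficiently large absolute constant $H_0$, then $m$ and $n$ are bounded and we use enumeration. So let $H\ge H_0$. Define

$$r_0=(\log H)^{1/4}\sqrt{\frac{s(\ell+\log\log H)}{m\ell}},$$

fix an integer $r\in[6r_0,8r_0]$, and put

$$\lambda=\lceil rn/s\rceil,\qquad D=r^2m/s.$$

We have $m/s\le\sqrt{\log H}$, since either $s=m$, or $s=n<m=H$. Consequently $1\le r_0\le(\log H)^{1/4}\sqrt{1+\log\log H}$, and

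$$6\le r\le\log H,\qquad D\le(\log H)^3. \tag{3}$$

We begin with the In set. For $I\subseteq S$, let $Q_i(I)$ be the set of products of $S$ that appear in $\boldsymbol\tau^i$ at a rank smaller than $\rho_i(I)$. These sets are disjoint from $I$, and they can only shrink when $I$ grows.

**LEMMA 2.** *Every assortment $S$ with $|S|\le s$ has a subset $I$ such that*

*(i) $|I|\le6s/r$;*

*(ii) $\sum_i|Q_i(I)|\le2rm$;*

*(iii) each set $Q_i(I)$ has at most $D$ products, and each product lies in at most $D$ of these sets.*

*Proof* Put each product of $S$ into $I_0$ independently with probability $1/r$. The $k$-th product of $S$ on list $i$ belongs to $Q_i(I_0)$ exactly when none of the first $k$ such products is sampled. Hence $\mathbb E|Q_i(I_0)|\le\sum_{k\ge1}(1-1/r)^k<r$. Also $\mathbb E|I_0|\le s/r$. Some outcome therefore satisfies

$$\frac{r|I_0|}{s}+\frac1{rm}\sum_i|Q_i(I_0)|\le2.$$

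For this outcome, $|I_0|\le2s/r$ and (ii) holds.

At most $2rm/D=2s/r$ types have $|Q_i(I_0)|>D$. For each of them, add to $I_0$ the product that it buys from $S$. Its set $Q_i$ then becomes empty. Similarly, at most $2s/r$ products lie in more than $D$ of the original sets $Q_i(I_0)$. Add these too, which removes them from every $Q_i$. The resulting set $I$ satisfies (i) to (iii). Q.E.D.

Randomness is used only to show that $I$ exists, since the algorithm tries all sets of this size. A *seed* is a pair $(I,\mathbf q)$, where $I\subseteq\mathcal N$ has $|I|\le6s/r$ and $\mathbf q=(q_1,\dots,q_m)$ is a vector of nonnegative integers with $\sum_iq_i\le s/r$. There are $\binom{m+\lfloor s/r\rfloor}{\lfloor s/r\rfloor}$ such vectors. By (2) and (3), the number of seeds is at most

$$\left(\frac{ern}{6s}\right)^{6s/r}\left(\frac{2erm}{s}\right)^{s/r}=2^{O(s(\ell+\log\log H)/r)}. \tag{4}$$

The vector $\mathbf q$ sends products Out in batches of $\lambda$, in the manner of Schuler (2005).

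---

**Algorithm 1** Seeded In-Out Algorithm (Part I), for a seed $(I,\mathbf q)$

Set $O=\emptyset$. **For** $i=1,\dots,m$ **do**

1. Let $L_i$ list, in order, the products of $\boldsymbol\tau^i$ that have rank smaller than $\rho_i(I)$ and are not currently in $O$.
2. If $L_i$ has fewer than $q_i\lambda$ products, discard the seed. Otherwise add its first $q_i\lambda$ products to $O$.
3. Let the *window* $W_i$ consist of the next $\lambda$ products of $L_i$, or of all the remaining ones if there are fewer.

---

The set $O$ and all windows are disjoint from $I$. A window is *full* if it has $\lambda$ products. We do not alter a window when some of its products later join $O$. An assortment $S$ *fits* a seed that is not discarded if $I\subseteq S\subseteq\mathcal N\setminus O$ and $S$ meets every full window.

**EXAMPLE 1.** For illustration take $n=8$, $\lambda=2$, $I=\{8\}$ and $\mathbf q=(1,0,1)$, with types $(1,2,3,4,5,8)$, $(2,5,1,8,3)$ and $(6,7,1,5,3,4)$. Part I gives $O=\{1,2,6,7\}$, $W_1=\{3,4\}$, $W_2=\{5\}$ and $W_3=\{3,5\}$. From a fitting assortment, types 1 and 3 buy within their windows. Type 2 buys product 5 if it is offered and product 8 otherwise. □

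**LEMMA 3.** *(a) If $S$ fits a seed, then $\rho_i(S)=\rho_i(I\cup(S\cap W_i))$ for every $i$.*

*(b) Every $S$ with $|S|\le s$ fits a seed for which $\sum_i|S\cap W_i|\le2rm$, each window contains at most $D$ products of $S$, and each product of $S$ lies in at most $D$ windows.*

*Proof* (a) The claim is clear if $\rho_i(S)=\rho_i(I)$. Otherwise type $i$ buys a product $j$ of rank smaller than $\rho_i(I)$. Since $j\notin O$, it either lies in $W_i$ or comes after all of $W_i$ in $L_i$. In the second case $W_i$ is full, so it contains a product of $S$ that is preferred to $j$, a contradiction. Thus $j\in S\cap W_i$.

(b) Take $I$ from Lemma 2 and choose $\mathbf q$ while running Algorithm 1. At step $i$, let $d_i$ be the number of products of $L_i$ that precede its first product in $S$, or the length of $L_i$ if it has no such product. Set $q_i=\lfloor d_i/\lambda\rfloor$.

The seed is not discarded, and no product of $S$ enters $O$. If $W_i$ is full, it includes position $d_i+1$ of $L_i$, and so it meets $S$. Step $i$ adds exactly $q_i\lambda$ new products to $O$, which gives $\sum_iq_i\le n/\lambda\le s/r$. Hence $(I,\mathbf q)$ is a seed and $S$ fits it. The three bounds follow from Lemma 2, because $S\cap W_i\subseteq Q_i(I)$. Q.E.D.

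The windows may still be long, but they contain few offered products. Part II exploits this. It divides the products into blocks and the types into groups, and it records only the offered products of each block that lie in the windows of each group.

Put

$$N=\lceil6rH+B^{8/7}\rceil,\qquad g=\lceil N^{1/9}\rceil.$$

Fix a partition of the types into possibly empty groups $T_1,\dots,T_g$, each of size at most $\lceil m/g\rceil$. For a given seed, let $U_c=\bigcup_{i\in T_c}W_i$ for $1\le c\le g$, and let $U_0=\mathcal N$. A *layout* consists of

- a division of $\mathcal N\setminus(I\cup O)$, in index order, into consecutive and possibly empty blocks $A_1,\dots,A_g$;
- integers $0\le k_{ac}\le\min\{s,|A_a\cap U_c|\}$, for $1\le a\le g$ and $0\le c\le g$;
- integers $v_1,\dots,v_g$ of absolute value at most $m2^\beta$.

The *value* of the layout is $\sum_{c=1}^gv_c-K\bigl(|I|+\sum_{a=1}^gk_{a0}\bigr)$. Since $B\le N^{7/8}$ and $s\le N$, the number of layouts of a seed is at most

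$$(n+1)^g(s+1)^{g(g+1)}(m2^{\beta+1}+1)^g=2^{O(gB+g^2\log N)}=2^{O(N^{71/72})}. \tag{5}$$

Each layout defines a system of constraints. Its unknowns are sets $Y_{ac}\subseteq A_a\cap U_c$ of size $k_{ac}$. We represent each set by its index among all such subsets (Cover (1973)), using

$$1+\left\lfloor\log\binom{|A_a\cap U_c|}{k_{ac}}\right\rfloor$$

Boolean variables. Specifically, when the elements of $A_a\cap U_c$ are numbered from zero, the subset $u_1<\dots<u_k$ has index $\sum_j\binom{u_j}{j}$. It can be recovered by $k$ binary searches, in time polynomial in $k$ and $\log n$.

There are $2g$ constraints, and each of them rejects if an index that it reads is out of range.

- The constraint of block $a$ reads $Y_{a0},\dots,Y_{ag}$. It requires $Y_{ac}=Y_{a0}\cap U_c$ for $c=1,\dots,g$.
- The constraint of group $c$ reads $Y_{1c},\dots,Y_{gc}$. With $Z_c=\bigcup_aY_{ac}$, it requires that $Z_c$ meet every full window $W_i$ with $i\in T_c$, and that

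$$\sum_{i\in T_c}w_i\bigl(\rho_i(I\cup(Z_c\cap W_i))\bigr)=v_c.$$

A solution of the system *yields* the assortment $I\cup\bigcup_aY_{a0}$. We call the layout *small* if its system has at most $N$ Boolean variables and each constraint reads at most $N^{9/10}$ of them.

**PROPOSITION 2.** *(a) If a solution of the system of a layout yields $S$, then $V(S)$ equals the value of the layout.*

*(b) Every $S$ with $|S|\le s$ is yielded by a solution for some small layout of some seed.*

*Proof* (a) Let $X=\bigcup_aY_{a0}=S\setminus I$. The block constraints give $Z_c=X\cap U_c$. Windows are disjoint from $I$, so $Z_c\cap W_i=S\cap W_i$ for $i\in T_c$. We have $I\subseteq S\subseteq\mathcal N\setminus O$, and the group constraints show that $S$ meets every full window. Thus $S$ fits the seed, and Lemma 3(a) gives $v_c=\sum_{i\in T_c}w_i(\rho_i(S))$. Since $|S|=|I|+\sum_ak_{a0}$, the claim follows from (1).

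(b) Take the seed of Lemma 3(b) and let $X=S\setminus I$. Choose blocks that each contain at most $\lceil s/g\rceil$ products of $X$. Set

$$Y_{ac}=X\cap A_a\cap U_c,\qquad k_{ac}=|Y_{ac}|,\qquad v_c=\sum_{i\in T_c}w_i(\rho_i(S)).$$

Because $S$ fits the seed, Lemma 3(a) shows that this is a solution, and it yields $S$. It remains to show that the layout is small.

We first count all the variables. By Lemma 3(b) and the choice of $\lambda$,

$$\sum_{a,c}k_{ac}\le s+2rm\le3rm,\qquad \sum_{a,c}|A_a\cap U_c|\le n+m\lambda\le\frac{3rmn}{s}.$$

Vandermonde's identity and (2) give

$$\prod_{a,c}\binom{|A_a\cap U_c|}{k_{ac}}\le\binom{\sum_{a,c}|A_a\cap U_c|}{\sum_{a,c}k_{ac}}\le\left(\frac{en}{s}\right)^{3rm}\le2^{5rH},$$

where the last step uses $\log(en/s)\le1.5\ell$. There are therefore at most $5rH+g(g+1)\le5N/6+O(N^{2/9})$ variables. This is at most $N$, because $N\ge H_0$.

We next count the variables read by one constraint. The index of $Y_{ac}$ has at most $1+k_{ac}\log n$ bits. Each product of $X$ lies in at most $D$ of the sets $U_1,\dots,U_g$, so $\sum_{c=0}^gk_{ac}\le(D+1)\lceil s/g\rceil$ for each $a$. Each window contains at most $D$ products of $X$, so $\sum_ak_{ac}\le D\lceil m/g\rceil$ for each $c\ge1$. Every constraint thus reads at most

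$$g+1+(D+1)(m/g+1)\log n \tag{6}$$

variables. Now $m\log n\le m\ell+m\log s\le H(1+\log H)$ and $\log n\le B\le N^{7/8}$. With (3), these bounds show that (6) is $O(N^{8/9}(\log N)^4)$. This is at most $N^{9/10}$, again because $N\ge H_0$. Q.E.D.

Proposition 2 and the counts (4) and (5) form our reduction, and they do not depend on Theorem A. We use that theorem only to solve the resulting systems.

---

**Algorithm 2** Seeded In-Out Algorithm (Part II)

1. **For** each seed not discarded by Part I, and each of its small layouts, use Theorem A to decide whether the system has a solution.
2. Keep a satisfiable layout of largest value.
3. Find a solution of its system by fixing the Boolean variables one at a time and testing satisfiability after each choice. Return the assortment that it yields.

---

**THEOREM 1.** *Let the rankings be arbitrary, let the data have precision $\beta$, and suppose that $K\ge0$, $m\le n\sqrt{\log n}$ and $H\ge4$. With Theorem A as its subroutine, the Seeded In-Out Algorithm returns an optimal assortment. It is deterministic, uses polynomial space, and runs in time $2^{O(E+B^{8/7})}$, where*

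$$E=\frac{\sqrt{s\,m\,\ell\,(\ell+\log\log H)}}{(\log H)^{1/4}}.$$

*Proof* By Proposition 2(a), no satisfiable layout has a value above the optimum. By Lemma 1 and Proposition 2(b), some satisfiable small layout attains the optimum. The returned assortment is therefore optimal.

We check the hypotheses of Theorem A. Pad the system of a small layout with unused variables so that it has exactly $N$. Each variable is read by at most two constraints, and by at most one more when it is fixed in step 3. The sizes of the sets read thus sum to at most $3N$.

For each layout we tabulate, in polynomial time, the sorted sets $A_a\cap U_c$, the sizes and membership tables of the sets $U_c$ and $W_i$, the rank of each product in each list, the ranks $\rho_i(I)$, and the numbers $w_i(k)$. A constraint decodes at most $g+1$ sets of at most $s$ products and processes at most $m$ types. As $s$, $m$ and $B$ are at most $N$, it is evaluated in time $N^{O(1)}$.

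By (4), (5) and Theorem A, the logarithm of the total time is

$$O\left(\frac{s(\ell+\log\log H)}{r}+\frac{N}{\sqrt{\log N}}+B\right)=O\left(\frac{s(\ell+\log\log H)}{r_0}+\frac{r_0H}{\sqrt{\log H}}+B^{8/7}\right).$$

The term $B$ accounts for factors polynomial in the input size. By the definition of $r_0$, the first two terms on the right both equal $E$. Seeds and layouts are generated one at a time, and $N$ is polynomial in $m$, $n$ and $\beta$, so the space is polynomial. Q.E.D.

The same bound holds under an upper limit on the size of the assortment. Removing unsold products preserves feasibility, and a layout determines $|S|$, so we simply skip the layouts that exceed the limit.

**COROLLARY 1.** *For data of polynomial precision, the algorithm of Theorem 1 has the following running times as $n\to\infty$.*

*(a) If $(\log n)^{1/6}\le m\le n$, the time is*

$$2^{O(H\sqrt{\log\log H}/(\log H)^{1/4})}=\Bigl(\sum_{k\le m}\tbinom nk\Bigr)^{o(1)}.$$

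*(b) If $(\log n)^{1/6}\le m\le n/\log n$, the time is $(n/m)^{O(m/(\log m)^{1/4})}$.*

*(c) If $m=o(n\sqrt{\log n}/\log\log n)$, the time is $2^{o(n)}$.*

*Proof* In all three cases $B=O(\log n)$. For $m\le n$ we have $m\le H\le2n$ and

$$E=\frac{H}{(\log H)^{1/4}}\sqrt{1+\frac{\log\log H}{\ell}}. \tag{7}$$

In (a) and (b), considering $m\le\sqrt n$ and $m>\sqrt n$ separately gives $H=\Omega((\log n)^{7/6})$. Hence $B^{8/7}=O(H^{48/49})=O(E)$. Part (a) follows from (7) and Lemma 1. In (b) we also have $\ell\ge\log\log n$, so the square root in (7) is bounded and $E=O(m\ell/(\log m)^{1/4})$.

For (c), equation (7) gives $E=o(n)$ when $m\le n$. When $m>n$ we have $\ell=1$ and $H=m$, so $E=O(\sqrt{mn\log\log n}/(\log n)^{1/4})=o(n)$. Q.E.D.

## 5. Arbitrary Real Data

The term $B^{8/7}$ makes Theorem 1 weak when the data have very high precision or when $m$ is constant. For these cases we give a smaller improvement that does not use Theorem A. It combines the splitting method of Horowitz and Sahni (1974) with the divide-and-conquer method of Bentley (1980). Impagliazzo et al. (2014) use this combination for integer programs.

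**THEOREM 2.** *Let $m\le n$ and $K\ge0$. For arbitrary real $w_i(k)$, an optimal assortment can be found in $2^{H/2}\ell^m2^{O(m)}n^{O(1)}$ steps, and space of at most the same order, counting each real addition, subtraction or comparison as one step. If $m=o(n)$, this bound is $2^{(1/2+o(1))H}n^{O(1)}$.*

*Proof* Let $\mathcal F$ be the family of sets of at most $\lceil m/2\rceil$ products. By (2), $|\mathcal F|\le(2en/m)^{(m+1)/2}$. Hence $|\mathcal F|\le2^{H/2+O(m)}\sqrt n$ and $\log|\mathcal F|=O(H)$.

Fix a set $J$ of types. Call $(X,X')\in\mathcal F^2$ *compatible* if $\rho_i(X)\le\rho_i(X')$ for $i\in J$ and $\rho_i(X)\ge\rho_i(X')$ for $i\notin J$. Give the pair the score

$$\Bigl[\sum_{i\in J}w_i(\rho_i(X))-K|X|\Bigr]+\Bigl[\sum_{i\notin J}w_i(\rho_i(X'))-K|X'|\Bigr]. \tag{8}$$

For a compatible pair, (8) equals $V(X\cup X')-K|X\cap X'|$, which is at most $V(X\cup X')$. By Lemma 1, some optimal assortment is a disjoint union of two members of $\mathcal F$, and they are compatible for a suitable $J$. A compatible pair of largest score over all $2^m$ sets $J$ therefore has an optimal union.

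For fixed $J$, represent each $X\in\mathcal F$ by a red point and a blue point in $\mathbb Z^m$. Both have coordinate $\rho_i(X)$ for $i\in J$ and $-\rho_i(X)$ for $i\notin J$. Red points are weighted by the first bracket in (8), and blue points by the second. We need a heaviest red-blue pair in which the red point is at most the blue point in every coordinate.

Consider this task for at most $2^z$ points in $d$ dimensions. If $z=0$ there is no pair. If $d=0$ we take a heaviest point of each color, when both colors occur. Otherwise we sort by the last coordinate, placing red before blue in ties, and split the list into halves. We recurse on each half. We also recurse, without the last coordinate, on the red points of the first half together with the blue points of the second. All remaining red-blue pairs violate the last coordinate.

The number of steps satisfies

$$T(z,d)\le2T(z-1,d)+T(z,d-1)+\kappa2^z,$$

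with $T(z,0)\le\kappa2^z$ and $T(0,d)\le\kappa$, where $\kappa=n^{O(1)}$. Induction gives $T(z,d)\le\kappa2^z\bigl(2\binom{z+d}{d}-1\bigr)$. For $d=m$ and $z=\lceil\log(2|\mathcal F|)\rceil=O(m\ell)$, the binomial coefficient is at most $\ell^m2^{O(m)}$ by (2). Multiplying by the $2^m$ choices of $J$ proves the bound. If $m=o(n)$, then $\ell\to\infty$ and $m\log\ell+O(m)=o(H)$. Q.E.D.

## 6. Conclusion

We have shown that optimal assortments under arbitrary rankings can be found much faster than by enumeration. For data of polynomial precision and $(\log n)^{1/6}\le m\le n$, our reduction and Theorem A lower the exponent from $n$ for the In-Out Algorithm, and from $\Theta(m\log(2n/m))$ for the enumeration of small assortments, to $o(m\log(2n/m))$.

These results have several limitations. They are asymptotic, the constants in Theorem 1 are very large, and we make no claim about performance on instances of practical size. Theorem 1 rests on a subroutine from recent preprints, although Proposition 1 shows that a result of its strength implies a subexponential algorithm for 3-SAT in any case. We obtain no improvement when $m$ exceeds $n\sqrt{\log n}$. Finally, Wu et al. (2026) handle arbitrary real weights in subexponential time for the traveling salesman problem, but we do not know whether time $2^{o(H)}$ is possible for arbitrary real data when types are few.

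## References

Aouad, A., V. Farias and R. Levi (2021), 'Assortment optimization under consider-then-choose choice models', *Management Science* **67**(6), 3368–3386.

Aouad, A., V. Farias, R. Levi and D. Segev (2018), 'The approximability of assortment optimization under ranking preferences', *Operations Research* **66**(6), 1661–1669.

Bentley, J. L. (1980), 'Multidimensional divide-and-conquer', *Communications of the ACM* **23**(4), 214–229.

Bertsimas, D. and V. V. Mišić (2019), 'Exact first-choice product line optimization', *Operations Research* **67**(3), 651–670.

Clarkson, K. L. and P. W. Shor (1989), 'Applications of random sampling in computational geometry, II', *Discrete & Computational Geometry* **4**, 387–421.

Claude (Anthropic) (2026), A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, Hexagon:2610.00577.

Cover, T. M. (1973), 'Enumerative source encoding', *IEEE Transactions on Information Theory* **19**(1), 73–77.

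Downey, R. G. and M. R. Fellows (1995), 'Fixed-parameter tractability and completeness II: On completeness for W[1]', *Theoretical Computer Science* **141**, 109–131.

HAP, Heuristics for the assortment planning problem under ranking-based consumer choice models. Manuscript.

Honhon, D., S. Jonnalagedda and X. A. Pan (2012), 'Optimal algorithms for assortment selection under ranking-based consumer choice models', *Manufacturing & Service Operations Management* **14**(2), 279–289.

Horowitz, E. and S. Sahni (1974), 'Computing partitions with applications to the knapsack problem', *Journal of the ACM* **21**(2), 277–292.

Impagliazzo, R., S. Lovett, R. Paturi and S. Schneider (2014), 0-1 integer linear programming with a linear number of constraints. arXiv:1401.5512.

Khalid, H. and B. Sturt (2025), Assortment optimization and the sample average approximation. arXiv:2510.00850.

Koana, T., S. Kumabe and J. Nederlof (2026), Subexponential-time algorithms for $k$-set cover and Hamiltonicity via containers. arXiv:2612.05927.

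Kundu, M., F. Panolan, S. Saurabh, J. Xue and M. Zehavi (2026), After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668.

Molter, H. (2026), Running-time lower bounds under FPT $\ne$ W[1]. arXiv:2611.26080.

OpenAI (2026), The Exponential Time Hypothesis is false. Preprint, October 25, github.com/openai/math.

Schuler, R. (2005), 'An algorithm for the satisfiability problem of formulas in conjunctive normal form', *Journal of Algorithms* **54**(1), 40–44.

Stearns, R. E. and H. B. Hunt III (1990), 'Power indices and easier hard problems', *Mathematical Systems Theory* **23**, 209–225.

Wu, T. Y., D. Reichman and N. Itty (2026), A randomized subexponential algorithm for TSP with arbitrary real weights. arXiv:2612.29550.
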